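# The Central Arrangement in Heterogeneous Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous sufficient dimension reduction assigns a subspace to each latent cluster of a regression. Because the clusters are unobserved, one distribution can be split into clusters in many ways, each with its own subspaces. We ask whether some union of subspaces is smallest over all such splittings. We prove that one exists whenever the conditional density is positive and analytic in the predictor, provided that an arbitrarily small fraction of the population may be trimmed. Neither positivity nor trimming can be dropped. We call this union the central arrangement and characterize it without latent variables, through linear dependence of conditional distributions on grids. We compute it for every mixture of principal fitted components and for mixtures of regressions with arbitrary mixing proportions, and we give a consistent estimator. The main tool is an intersection theorem for sums of ridge functions with variable coefficients.

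## 1. Introduction

A regression with many predictors can often be summarized by a few linear combinations of them. Sufficient dimension reduction (SDR) looks for subspaces $\mathcal S\subseteq\mathbb R^p$ such that $Y\perp\!\!\!\perp X\mid P_{\mathcal S}X$, where $P_{\mathcal S}$ is the orthogonal projection. Under mild conditions on the support of $X$, two such subspaces intersect in a third (Cook, 1998; Yin et al., 2008). Hence there is a smallest one, the central subspace, and SDR has a well-defined estimand.

Chiaromonte et al. (2002) extended this theory to observed subpopulations. Yan, Zhang & Mai (2025) let the label $W$ be latent and seek subspaces with

$$Y\perp\!\!\!\perp X\mid (P_{\mathcal S_w}X,\ W=w),\qquad w=1,\dots,K.\tag{1}$$

They estimate these subspaces within a mixture of principal fitted components (mixPFC). For a given $W$, the smallest $\mathcal S_w$ is the central subspace of cluster $w$. However, the law of $(X,Y)$ does not determine $W$. A second analyst may explain the same data with other clusters and other subspaces, and the classical intersection argument cannot compare the two explanations. Do the subspaces have a meaning outside the chosen model?

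Known identifiability results for mixtures of regressions restrict both explanations to one model class. Examples are Gaussian components with linear means (Hennig, 2000), smooth means (Huang et al., 2013) or a common index (Xiang & Yao, 2017), and binary regressions with a common link (Auder et al., 2018). Rank conditions give model-free bounds on the number of components (Kasahara & Shimotsu, 2014), but do not address subspaces.

The closest mathematical results come from combinatorics. Tao & Ziegler (2016, Proposition 1.5) prove an intersection property for difference equations with constant coefficients. Karam (2023) determines when several bounded tensor ranks force another to be bounded, which in our terms concerns signed sums along coordinate subspaces. Our question involves variable coefficients, subspaces in arbitrary position and nonnegative summands. To our knowledge it has not been studied.

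**Contributions.** We show that heterogeneous SDR has a model-free estimand.

- **Existence:** The unions of subspaces that can arise in (1), up to trimming, are closed under intersection, so there is a smallest one. The competing clusters may be arbitrarily many and are subject to no model or smoothness assumption.
- **Observable Characterization:** A union of subspaces arises in this way if and only if certain determinants of the observed conditional density vanish. This yields a consistent estimator that fits no clusters.
- **Identification:** We determine the smallest union for every mixPFC model, and for mixtures of analytic regressions with arbitrary mixing proportions.

## 2. Sufficient Arrangements

Let $X\in\mathbb R^p$, and let $Y$ take values in a standard Borel space $\mathcal Y$. Such a response can be recoded as a real variable without affecting any definition below. An *arrangement* is a finite union of linear subspaces. A subspace contained in an arrangement is contained in one of its members.

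**Definition 2.1.** An arrangement $\mathcal A$ is *exact* if (1) holds with all $\mathcal S_w\subseteq\mathcal A$, for some finite-valued $W$ defined on an extension of the probability space.

It is *sufficient* if, for every $\epsilon>0$, there are measurable sets $A,C$ with $\Pr(X\in A,Y\in C)>1-\epsilon$ such that $\mathcal A$ is exact conditionally on this event.

A sufficient arrangement contained in all sufficient arrangements is the *central arrangement* $\mathcal A_{Y|X}$.

Several clusters may share a subspace, and the mixing proportions $\pi_w(x)=\Pr(W=w\mid X=x)$ are unrestricted. Yan et al. (2025) also constrain $\Pr(W\mid Y,X)$. We omit that constraint, so every statement that an arrangement must contain a given subspace applies to their definition too.

Taking $K=1$ shows that $\mathcal A_{Y|X}$ lies in every dimension reduction subspace. If $Y$ has finitely many values, taking $W=Y$ shows that $\mathcal A_{Y|X}=\{0\}$. Slicing the response therefore destroys the central arrangement.

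A toy example shows that existence is not automatic. Let $X$ be uniform on $(0,1)^2$, and let $Y=(Y',Y'')\in(0,1)^2\times(0,1)$ have conditional density proportional to

$$\|x-y'\|^2+\delta y''=\sum_{w=1}^2\Big[\{\beta_w^T(x-y')\}^2+\delta y''/2\Big].\tag{2}$$

This identity holds for every orthonormal pair $\beta_1,\beta_2$. Thus every pair of perpendicular lines is exact, with $K=2$, and a smallest arrangement would have to be $\{0\}$.

**Proposition 2.2.** *In model (2), $\{0\}$ is not exact when $\delta=1$, and it is not sufficient when $\delta=0$.*

So without trimming there may be no smallest arrangement, even for a positive analytic density. With trimming there may be none if the density has zeros. The example adapts the fact that squared distance matrices have bounded rank but unbounded nonnegative rank (Beasley & Laffey, 2009).

## 3. Grid Determinant Estimator

Fix subspaces $\mathcal S_1,\dots,\mathcal S_K$ and write $[m]=\{1,\dots,m\}$. An *$m$-grid* for these subspaces is a choice of $x\in\mathbb R^p$ and vectors $t_{w,i}\in\mathcal S_w^\perp$, for $w\in[K]$ and $i\in[m]$. Its $m^K$ *points* are

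$$x_{\mathbf i}=x+t_{1,i_1}+\dots+t_{K,i_K},\qquad \mathbf i\in[m]^K.$$

The projection $P_{\mathcal S_w}x_{\mathbf i}$ does not depend on $i_w$. Under (1), each cluster therefore contributes at most $m^{K-1}$ distinct laws to the grid. When $m>K$, the $m^K$ observed laws of $Y\mid X=x_{\mathbf i}$ must be linearly dependent.

To turn this into an estimator, let $Y$ be real and let $\kappa$ be the Gaussian kernel. Consider the conditional mean embedding $\eta(x)=\mathrm E\{\kappa(Y,\cdot)\mid X=x\}$ (Song et al., 2009). Given $n$ independent observations, let $\hat\eta(x)$ average $\kappa(Y_i,\cdot)$ over the $k_n$ nearest neighbors of $x$, where $k_n\to\infty$ and $k_n/n\to0$.

Fix a ball $B=B(x_0,(K+1)\rho)$ and put $m=K+1$. Draw $x$ uniformly from $B(x_0,\rho)$, and independently draw the $u_{w,i}$ uniformly from $B(0,\rho)$. For candidate subspaces $T=(T_1,\dots,T_K)$, form the grid with $t_{w,i}=(I-P_{T_w})u_{w,i}$ and set

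$$\hat R(T)=\mathrm E_{x,u}\det\big(\langle\hat\eta(x_{\mathbf i}),\hat\eta(x_{\mathbf i'})\rangle\big)_{\mathbf i,\mathbf i'}.\tag{3}$$

The estimator $(\hat{\mathcal S}_1,\dots,\hat{\mathcal S}_K)$ minimizes $\hat R$, to within $1/n$, over subspaces of given dimensions $d_1,\dots,d_K$.

## 4. Theory

### 4.1. Preliminary

Let $\nu$ be the law of $Y$, and let $g(x,\cdot)$ be the density of $Y\mid X=x$ with respect to $\nu$. The predictor ranges over a connected open set $\Omega$.

A grid is *local* if its points lie in a single open ball contained in $\Omega$. Grids form a Euclidean space, which we equip with Lebesgue measure. The local grids form a connected open subset, since they are a union of convex open sets that cover $\Omega\times\{0\}$ and each meet it.

A local grid is *singular on* $C\subseteq\mathcal Y$ if the indexed family of functions $g(x_{\mathbf i},\cdot)$ is linearly dependent $\nu$-almost everywhere on $C$.

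### 4.2. Main Results

We use two conditions.

(C1) The law of $X$ is equivalent to Lebesgue measure on $\Omega$.

(C2) The density $g$ exists for every $x\in\Omega$ and is jointly measurable. For every $y$, the function $g(\cdot,y)$ is positive and real analytic on $\Omega$.

Both conditions concern only the observed law, and neither asks for regularity in $y$. They hold whenever $X=Z+\varepsilon$, where $(Z,Y)$ is arbitrary and $\varepsilon$ is independent nondegenerate Gaussian noise. Indeed, if $\phi$ is the noise density, then $g(x,y)=\mathrm E\{\phi(x-Z)\mid Y=y\}/\mathrm E\phi(x-Z)$. In particular, they hold in every mixPFC model.

**Theorem 4.1.** *Under (C1) and (C2), the intersection of two sufficient arrangements is sufficient. Consequently, the central arrangement exists.*

The next result shows that the linear dependence found in Section 3 is the only constraint that latent clusters place on the data.

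**Theorem 4.2.** *Under (C1) and (C2), the following are equivalent for subspaces $\mathcal S_1,\dots,\mathcal S_K$.*

*(a) The arrangement $\bigcup_w\mathcal S_w$ is sufficient.*

*(b) For every $\epsilon>0$ there are $m$ and $C$, with $\nu(C)>1-\epsilon$, such that the local $m$-grids singular on $C$ have positive measure.*

*(c) For every $\epsilon>0$ there are $m$ and $C$, with $\nu(C)>1-\epsilon$, such that every local $m$-grid is singular on $C$.*

In particular, the conditional laws on any one small ball determine the central arrangement. Together, the two theorems justify criterion (3).

**Theorem 4.3.** *Assume (C1), (C2) and $B\subseteq\Omega$. Suppose that (1) holds with $\dim\mathcal S_w=d_w$, that $\mathcal S_w\not\subseteq\mathcal S_{w'}$ for $w\ne w'$, and that $\mathcal A_{Y|X}=\bigcup_w\mathcal S_w$. Then, up to relabeling, $P_{\hat{\mathcal S}_w}\to P_{\mathcal S_w}$ in probability for every $w$.*

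The proofs are in Appendix A.

## 5. Examples

### 5.1. Mixture of Principal Fitted Components

In the mixPFC model, $W$ is independent of $Y$, each $\Pr(W=w)$ is positive, and

$$X\mid(Y,W=w)\sim N(\mu_w+\Gamma_wf(Y),\Delta),\qquad f(Y)\in\mathbb R^q.$$

Yan et al. (2025) target the subspaces $\mathcal S_w=\operatorname{span}(\Delta^{-1}\Gamma_w)$.

Up to a null set, $\mathcal Y$ splits into countably many sets $C_l$ of positive probability, with subspaces $V_l\subseteq\mathbb R^q$, having the following property. Given $Y\in C_l$, the variable $a^Tf(Y)$ is constant if $a\perp V_l$ and has no atoms otherwise. To obtain the splitting, remove for $k=0,\dots,q$ in turn the countably many affine $k$-planes that carry positive remaining mass of $f(Y)$.

**Theorem 5.1.** *In the mixPFC model, $\mathcal A_{Y|X}$ is the smallest arrangement containing all the subspaces $\Delta^{-1}\Gamma_wV_l$.*

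For $f(y)=(y,\dots,y^q)^T$ and a continuous response, there is one piece and $V_1=\mathbb R^q$. Then $\mathcal A_{Y|X}=\bigcup_w\mathcal S_w$, whatever the overlaps between the subspaces. In any finite clustering of the same data, each $\mathcal S_w$ lies inside the subspace of some cluster.

The answer differs for $f(y)=(y,|y|)^T$ with $Y$ uniform on $(-1,1)$, the main simulation design of Yan et al. (2025). Here the central arrangement consists of the lines spanned by $\Delta^{-1}\Gamma_w(1,\pm1)^T$. Each two-dimensional cluster splits into two one-dimensional clusters according to the sign of $Y$, and no further reduction is possible.

### 5.2. Mixtures of Regressions

Assume (C1) with $\Omega$ convex, and let

$$Y=r_W(X)+\varepsilon,\qquad \varepsilon\perp\!\!\!\perp X\mid W,\qquad \Pr(W=w)>0.$$

Each $r_w$ is real analytic, and $\mathcal S_w=\operatorname{span}\{\nabla r_w(x):x\in\Omega\}$. The proportions $\pi_w(x)$ are arbitrary measurable functions, and each cluster has its own error law. We do not assume (C2).

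**Theorem 5.2.** *For any error laws, $\bigcup_w\mathcal S_w$ is the smallest exact arrangement. If the errors have real analytic densities on $\mathbb R$, it is also the central arrangement.*

Xiang & Yao (2017) identify all parameters of their model against competitors from the same Gaussian single-index class. Theorem 5.2 identifies only the union of the subspaces, but does so against every finite clustering.

## 6. Discussion

Heterogeneous SDR has an estimand that depends only on the joint law of $(X,Y)$. The central arrangement records the maximal subspaces that every clustering needs. It does not record cluster labels, or subspaces nested inside others, and recovering these requires a model such as mixPFC.

Two questions remain open. We do not know whether analyticity can be weakened in Theorem 4.1. Also, criterion (3) uses $(K+1)^K$ grid points and a $p$-dimensional smoother, and we have proved only its consistency. A practical estimator with a convergence rate would be valuable.

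# Appendix

Section A deduces the main theorems from two key lemmas, which are proved in Sections B and C. Section D treats the examples, and Section E collects ancillary lemmas. We repeatedly use the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

## A. Proof of Theorems 4.1–4.3

Let $E$ be a real Banach space and $U$ an open subset of a Euclidean space. For subspaces $N_1,\dots,N_K$, let $\mathcal R_U(N_1,\dots,N_K)$ be the set of analytic $F:U\to E$ that can be written, on some ball around almost every point of $U$, as a finite sum

$$F=\sum_{j=1}^J a_jH_j.\tag{4}$$

Here each $a_j$ is analytic and scalar. Each $H_j$ is analytic and $E$-valued, and there is an index $w(j)$ such that $\partial_vH_j=0$ for all $v\in N_{w(j)}$.

**Lemma A.1.** *If $F$ belongs to $\mathcal R_U((N_w)_w)$ and to $\mathcal R_U((N'_l)_l)$, then it belongs to $\mathcal R_U((N_w+N'_l)_{w,l})$.*

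**Lemma A.2.** *Let $U\subseteq\mathbb R^p$ be open and $F:U\to E$ analytic. Suppose that the vectors $F(x_{\mathbf i})$ are linearly dependent for every $m$-grid for $\mathcal S_1,\dots,\mathcal S_K$ whose points lie in a ball in $U$. Then $F\in\mathcal R_U(\mathcal S_1^\perp,\dots,\mathcal S_K^\perp)$.*

### A.1. From signed sums to clusters

**Lemma A.3.** *Assume (C1) and (C2), and let $\nu(C_0)>1-\epsilon$, where $\epsilon<1/2$.*

*(i) There are an open $U\subseteq\Omega$ and a set $C\subseteq C_0$, with $\Pr(X\in U)>1-\epsilon$ and $\nu(C)>1-\epsilon$, such that $F(x)=g(x,\cdot)|_C$ is analytic from $U$ to $L^\infty(C,\nu)$ and bounded below by some $c>0$.*

*(ii) If this $F$ lies in $\mathcal R_U(\mathcal S_1^\perp,\dots,\mathcal S_K^\perp)$, then $\bigcup_w\mathcal S_w$ is exact given $\{X\in A,Y\in C\}$, for some $A$ with $\Pr(X\in A)>1-\epsilon$.*

*Proof.* (i) Choose $U$ of the required probability with compact closure in $\Omega$. By (C2) and compactness, for each $y$ there is an integer $M$ such that

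$$g(x,y)\ge 1/M,\qquad|\partial_x^\alpha g(x,y)|\le M^{|\alpha|+1}\alpha!\qquad\text{for all }x\in U\text{ and all }\alpha.$$

The set of $y$ satisfying these bounds is measurable, since countably many $x$ suffice to test them. It increases to $\mathcal Y$ with $M$. Intersect it with $C_0$ for a large $M$. On the resulting set $C$, the Taylor series in $x$ converge uniformly in $y$.

(ii) Let (4) hold near $x_0$. Then

$$F=F(x_0)+\sum_j a_j\{H_j-H_j(x_0)\}+\sum_j\{a_j-a_j(x_0)\}H_j(x_0)=:F(x_0)+\sum_{j=1}^{2J}b_jG_j.$$

In each product, one factor vanishes at $x_0$. After shrinking the ball and moving constants between factors, we have $|b_j|\le1$ and $\|G_j\|_\infty\le c/(2J)$. Therefore

$$F=\sum_{j=1}^{2J}\sum_{\pm}\frac{1\pm b_j}{2}\Big\{\frac{F(x_0)}{2J}\pm G_j\Big\},$$

and every factor is nonnegative. Since a ball is convex, each expression in braces is a function of some $P_{\mathcal S_w}x$. Its power series provides a jointly measurable version.

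Finitely many such balls cover a set $A$ of probability greater than $1-\epsilon$. Partition $A$ among them and multiply the scalar factors by the indicators of the parts. Lemma E.1 now applies. ∎

### A.2. Proof of the theorems

*Proof of Theorem 4.2.* Lemmas E.1 and E.2 show that (a) implies (b). Lemma E.3 shows that (b) implies (c).

Assume (c), and apply Lemma A.3(i) to the set it provides. Singularity passes to subsets, so Lemma A.2 applies to $F$. Lemma A.3(ii) then gives exactness on a rectangle of probability greater than $1-2\epsilon$. ∎

*Proof of Theorem 4.1.* Let $\bigcup_w\mathcal S_w$ and $\bigcup_l\mathcal S'_l$ be sufficient. Apply Theorem 4.2(c) to each with $\epsilon/2$, and let $C_0$ be the intersection of the two sets obtained. Take $F$ from Lemma A.3(i).

By Lemma A.2, $F$ lies in both $\mathcal R_U((\mathcal S_w^\perp)_w)$ and $\mathcal R_U((\mathcal S_l'^\perp)_l)$. Since $\mathcal S_w^\perp+\mathcal S_l'^\perp=(\mathcal S_w\cap\mathcal S'_l)^\perp$, Lemmas A.1 and A.3(ii) show that $\bigcup_{w,l}(\mathcal S_w\cap\mathcal S'_l)$ is sufficient.

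Arrangements are algebraic sets, so by the Hilbert basis theorem they admit no infinite strictly decreasing chain. As $\mathbb R^p$ is sufficient, there is a minimal sufficient arrangement. By closure under intersection, it is contained in every other one. ∎

*Proof of Theorem 4.3.* By Scheffé's lemma, $\eta$ is continuous. Fix $x\in B$ and condition on the predictors. The variance of $\hat\eta(x)$ is at most $1/k_n$. Its bias tends to zero in probability, because the distance to the $k_n$-th neighbor does. Both $\eta$ and $\hat\eta$ have norm at most one, so $\mathrm E\int_B\|\hat\eta-\eta\|\to0$.

Define $R$ by (3) with $\eta$ in place of $\hat\eta$. It is continuous on a compact product of Grassmannians. Given $u$, each $x_{\mathbf i}$ is uniform on a ball of radius $\rho$ inside $B$. Hence $\sup_T|\hat R-R|$ is at most a constant times $\int_B\|\hat\eta-\eta\|$. It remains to show that $R$ vanishes at the true subspaces, and elsewhere only at their relabelings.

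The count in Section 3 gives $R(\mathcal S_1,\dots,\mathcal S_K)=0$. Conversely, suppose $R(T)=0$. Then the Gram determinant vanishes on a nonempty open set of local grids. The Gaussian embedding is injective on finite signed measures, so these grids are singular on $\mathcal Y$. By Theorem 4.2, $\bigcup_wT_w$ is sufficient, and thus contains $\bigcup_w\mathcal S_w$.

Now use downward induction on $d$. Suppose that the $T_w$ of dimension above $d$ coincide with the $\mathcal S_w$ of dimension above $d$. A $d$-dimensional $\mathcal S_w$ lies in none of these, so it equals a $d$-dimensional $T_{w'}$. These $\mathcal S_w$ are distinct and as numerous as the $d$-dimensional $T_{w'}$, which completes the induction. ∎

## B. Proof of Lemma A.1

### B.1. A field of coefficients

Suppose that the set $Z$ of points near which the desired representation fails has positive measure. Countably many balls on which both given representations hold cover almost all of $U$. We may therefore assume that $U$ is one such ball.

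The following device keeps track of the sets on which we divide and integrate. Choose an ultrafilter on $U$ that contains $Z$ and every set with null complement, and call its members *large*. A *germ* is an analytic map on a large open set. Two germs are identified if they agree on a large open set.

The scalar germs form a field $\mathbb K$. Indeed, up to a null set, the domain of a germ $a$ is the union of $\{a\ne0\}$ and the components on which $a\equiv0$. One of these two open sets is large. The $E$-valued germs form a $\mathbb K$-vector space $\mathbb E$ with commuting derivatives $\partial_v$.

By Vitali's covering theorem, a large open set is, up to a null set, a disjoint union of balls subordinate to any given open cover. Local solutions of a differential equation can therefore be assembled into a germ.

Let $\mathcal T(N)$ be the $\mathbb K$-span of the germs in $\mathbb E$ killed by all $\partial_v$ with $v\in N$. It is stable under every derivative, and $\mathcal T(N')\subseteq\mathcal T(N)$ when $N\subseteq N'$. We will prove

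$$\Big\{\sum_w\mathcal T(N_w)\Big\}\cap\Big\{\sum_l\mathcal T(N'_l)\Big\}=\sum_{w,l}\mathcal T(N_w+N'_l).\tag{5}$$

This gives the desired representation of $F$ on a large open set. That set meets $Z$, which is a contradiction.

### B.2. Elements satisfying differential equations

Let $M$ be the quotient of $\mathbb E$ by a $\mathbb K$-subspace that is stable under derivatives. Call $h\in M$ *$v$-finite* if it is killed by a nonzero operator $\sum_jc_j\partial_v^j$ with $c_j\in\mathbb K$. Every $h\in\mathcal T(N)$ is $v$-finite for $v\in N$, because all the $\partial_v^jh$ lie in one finite-dimensional $\mathbb K$-space.

The converse uses a standard argument for D-finite functions (Lipshitz, 1989).

**Lemma B.1.** *If $h\in M$ is $v$-finite for every $v$ in a basis of a subspace $L$, then $h$ is a $\mathbb K$-combination of elements of $M$ killed by all $\partial_v$ with $v\in L$.*

*Proof.* Let $\partial_i$ be the derivatives along the basis. For each $i$, some $\partial_i^{k_i}h$ is a combination of the $\partial_i^jh$ with $j<k_i$. Differentiating this relation, any $\partial^\alpha h$ with $\alpha_i\ge k_i$ is a combination of derivatives of lower total order. So the $\partial^\alpha h$ span a finite-dimensional space, which is stable under each $\partial_i$.

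Write a basis of this space as a column $e$, with $\partial_ie=A_ie$. Since derivatives commute,

$$\partial_jA_i+A_iA_j=\partial_iA_j+A_jA_i.$$

These are the Frobenius conditions for the system $\partial_i\Phi=A_i\Phi$. The system thus has invertible analytic matrix solutions locally, and hence an invertible solution over $\mathbb K$. The entries of $\Phi^{-1}e$ form a basis killed by every $\partial_i$. ∎

### B.3. Integration

Fix a subspace $L$. Consider differential forms along $L$, that is, elements of $\mathbb E\otimes\Lambda^kL^*$, with the exterior derivative $d$ along $L$. Call a subspace of $\mathbb E$ *$L$-acyclic* if every closed form of positive degree with coefficients in it equals $d$ of a form with coefficients in it.

**Lemma B.2.** *If $N\subseteq L$, then $\mathcal T(N)$ is $L$-acyclic.*

*Proof.* Work on one ball at a time. Use orthonormal coordinates $(z,u,s)$ at its center, with $z$ along $N$ and $(z,u)$ along $L$. The closed form is $\omega=\sum_j\alpha_jH_j(u,s)$, where the $\alpha_j$ are scalar forms.

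Let $Q$ be the usual homotopy operator for the contraction $(z,u,s)\mapsto(\tau z,u,s)$, $0\le\tau\le1$. It preserves analyticity, and

$$\omega=dQ\omega+\omega_0,$$

where $\omega_0$ is the pullback of $\omega$ at $\tau=0$. The $H_j$ are constant along the contraction, so $Q\omega=\sum_j(Q\alpha_j)H_j$.

The form $\omega_0$ is closed and does not involve $z$. Contracting $u$ gives $\omega_0=d\zeta$, where the coefficients of $\zeta$ depend only on $(u,s)$. Assembled over disjoint balls, $Q\omega+\zeta$ is a primitive with coefficients in $\mathcal T(N)$. ∎

### B.4. The induction

We prove the following two statements together, for all choices of subspaces.

- $(\mathrm P_K)$: If $N_1,\dots,N_K\subseteq L$, then $\sum_{w=1}^K\mathcal T(N_w)$ is $L$-acyclic.
- $(\mathrm I_K)$: $\mathcal T(N_0)\cap\sum_{w=1}^K\mathcal T(N_w)=\sum_{w=1}^K\mathcal T(N_0+N_w)$.

Both are trivial for $K=0$. Assume that both hold for $K-1$.

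*Proof of $(\mathrm P_K)$.* We use a Mayer–Vietoris argument. Put $M'=\sum_{w<K}\mathcal T(N_w)$ and $M''=\mathcal T(N_K)$. By $(\mathrm I_{K-1})$,

$$M'\cap M''=\sum_{w<K}\mathcal T(N_w+N_K).$$

Thus $M'$ and $M'\cap M''$ are $L$-acyclic by $(\mathrm P_{K-1})$, and $M''$ is $L$-acyclic by Lemma B.2.

Let $\omega=\omega'+\omega''$ be closed of positive degree, with the two parts having coefficients in $M'$ and $M''$. Then $d\omega'=-d\omega''$ is closed with coefficients in $M'\cap M''$. It therefore equals $d\zeta$ for some $\zeta$ with coefficients in $M'\cap M''$. The forms $\omega'-\zeta$ and $\omega''+\zeta$ are closed, so they have primitives with coefficients in $M'$ and $M''$. The sum of these is a primitive of $\omega$.

*Proof of $(\mathrm I_K)$.* Let $G$ be the right side, which is clearly contained in the left side. Put $L=N_0+\dots+N_K$. Take $h=\sum_wh_w\in\mathcal T(N_0)$ with $h_w\in\mathcal T(N_w)$.

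As in Tao & Ziegler (2016), we first eliminate one summand at a time. For $w\ge1$ and $v\in N_w$, choose a nonzero operator $D=\sum_jc_j\partial_v^j$ with $Dh_w=0$. By $(\mathrm I_{K-1})$,

$$Dh\in\mathcal T(N_0)\cap\sum_{w'\ne w}\mathcal T(N_{w'})\subseteq G.$$

So the class of $h$ in $\mathbb E/G$ is $v$-finite. It is also $v$-finite for $v\in N_0$. These directions span $L$, so Lemma B.1 gives

$$h\equiv\sum_ja_je_j\pmod G,$$

where $a_j\in\mathbb K$, $e_j\in\mathbb E$, and each $de_j$ has coefficients in $G$.

The form $de_j$ is closed, and $G$ is $L$-acyclic by $(\mathrm P_K)$. Hence $de_j=de'_j$ for some $e'_j\in G$. Then $e_j-e'_j\in\mathcal T(L)\subseteq G$. It follows that every $e_j$ lies in $G$, and so does $h$.

*Proof of (5).* One inclusion is clear. For the other, induct on the number $K$ of subspaces $N_w$, and put $M'=\sum_l\mathcal T(N'_l)$.

Let $h=\sum_wh_w\in M'$ with $h_w\in\mathcal T(N_w)$. Then $h_K$ lies in both $\mathcal T(N_K)$ and $M'+\sum_{w<K}\mathcal T(N_w)$. By the intersection statement just proved, $h_K=e+e'$ with

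$$e\in\sum_l\mathcal T(N_K+N'_l)\subseteq M',\qquad e'\in\sum_{w<K}\mathcal T(N_w).$$

Thus $h-e\in M'\cap\sum_{w<K}\mathcal T(N_w)$, and the induction hypothesis applies. ∎

## C. Proof of Lemma A.2

We lift $F$ to a space where the grid directions are independent, decompose it there, and descend using Lemma A.1. It suffices to work near a given $x_0\in U$.

Put $N_w=\mathcal S_w^\perp$. Choose a ball $B_0$ around $x_0$ and balls $B_w\subseteq N_w$ around $0$ such that $B_0+\sum_wB_w$ lies in a ball in $U$. On $\tilde U=B_0\times\prod_wB_w$, define

$$\tilde F=F\circ\Sigma,\qquad\Sigma(x,t_1,\dots,t_K)=x+\sum_wt_w.$$

Let $r<m^K$ be the largest rank of the family $F(x_{\mathbf i})$ over grids in $B_0\times\prod_wB_w^m$. The case $r=0$ is trivial. Otherwise, choose $I\subset[m]^K$ with $|I|=r$, and functionals $\lambda_1,\dots,\lambda_r\in E^*$, such that

$$D=\det\big(\lambda_kF(x_{\mathbf i})\big)_{k\in[r],\,\mathbf i\in I}$$

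is nonzero at some grid. Relabel each coordinate so that $(1,\dots,1)\notin I$. Freeze the $t_{w,i}$ with $i\ge2$ at their values in this grid, and let $(x,t_{1,1},\dots,t_{K,1})$ vary in $\tilde U$.

Then $D$ is nonzero almost everywhere on $\tilde U$. Where it is nonzero, the maximality of $r$ and Cramer's rule give

$$\tilde F=F(x_{(1,\dots,1)})=\sum_{\mathbf i\in I}a_{\mathbf i}F(x_{\mathbf i})$$

with analytic coefficients $a_{\mathbf i}$. Each $\mathbf i\in I$ has some $i_w\ne1$, and then $F(x_{\mathbf i})$ does not depend on $t_{w,1}$. Therefore $\tilde F\in\mathcal R_{\tilde U}(\tilde N_1,\dots,\tilde N_K)$, where $\tilde N_w$ is the coordinate subspace of $t_w$.

Trivially, $\tilde F\in\mathcal R_{\tilde U}(\ker\Sigma)$ as well. Since $\ker\Sigma+\tilde N_w=\Sigma^{-1}(N_w)$, Lemma A.1 yields

$$\tilde F\in\mathcal R_{\tilde U}\big(\Sigma^{-1}(N_1),\dots,\Sigma^{-1}(N_K)\big).$$

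By Fubini's theorem, there are arbitrarily small $t$ for which this representation holds near $(x,t)$ for almost every $x\in B_0$. Fix such a $t$. Because $(v,0)\in\Sigma^{-1}(N_w)$ for $v\in N_w$, restricting to this $t$ represents $F$ as required near almost every point of $B_0+\sum_wt_w$. For small $t$, that set is a neighborhood of $x_0$. ∎

## D. Proofs for the Examples

### D.1. Proof of Proposition 2.2

Suppose otherwise. By Lemma E.1, after absorbing normalizing factors,

$$\|x-y'\|^2+\delta y''=\sum_{j=1}^Ja_j(x)h_j(y)$$

almost everywhere on $A\times C$, with nonnegative factors. When $\delta=1$, the sets $A$ and $C$ are the whole spaces. When $\delta=0$, their complements can be taken to have arbitrarily small Lebesgue measure.

Discard a null set of $x$, and partition $A$ into countably many classes by the vector $(\lfloor\log_2a_j(x)\rfloor)_j$, allowing the value $-\infty$. For $x,\bar x$ in one class,

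$$\|x-y'\|^2+\delta y''\le2(\|\bar x-y'\|^2+\delta y'')\quad\text{for almost every }y\in C.$$

If $\delta=1$, take $x\ne\bar x$. The inequality fails for $y$ near $(\bar x,0)$.

If $\delta=0$, let $C'$ be the set of $y'$ whose section in $C$ has positive length. Then $A\cap C'$ has positive measure, so we can take $x\ne\bar x$ in one class with $\bar x$ a density point of $C'$. The inequality fails for $y'\in C'$ near $\bar x$. ∎

### D.2. Proof of Theorem 5.1

Put $\xi_w(y)=\Delta^{-1}\{\mu_w+\Gamma_wf(y)\}$ and $\mathcal S_{wl}=\Delta^{-1}\Gamma_wV_l$. There are positive functions $b$ and $c_w$ such that

$$g(x,y)=b(x)\sum_wc_w(y)\exp\{x^T\xi_w(y)\}.$$

On $C_l$, the vector $\xi_w(y)$ stays in one translate of $\mathcal S_{wl}$. The $w$-th term is therefore a function of $x$ times a function of $(P_{\mathcal S_{wl}}x,y)$. Keeping finitely many $C_l$ and applying Lemma E.1 shows that any arrangement containing all the $\mathcal S_{wl}$ is sufficient.

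Conversely, let $\mathcal A$ be sufficient and fix $l$. Suppose that some $\mathcal S_{wl}$ is not contained in $\mathcal A$, and let $\mathcal S$ be maximal among these. Put

$$\psi(x,y)=\sum_{w:\,\mathcal S_{wl}=\mathcal S}c_w(y)\exp\{x^T\xi_w(y)\}.$$

Apply Lemma E.1 to a rectangle $A\times C$ of probability greater than $1-\nu(C_l)$, and subtract the other clusters. On $A\times(C\cap C_l)$, which has positive probability, this writes $\psi$ as a signed sum of the form (6). None of its subspaces $T_1,\dots,T_J$ contains $\mathcal S$.

Choose $v_j\perp T_j$ with $v_j\not\perp\mathcal S$. Use grids for the hyperplanes $v_j^\perp$, with $m=J+1$ and $M=m^J$. By Lemmas E.2 and E.3, for almost every $(y_1,\dots,y_M)\in(C\cap C_l)^M$, the determinant $\det(\psi(x_{\mathbf i},y_k))$ vanishes on all grids.

For each $w$ occurring in $\psi$, the variable $v_j^T\xi_w(Y)$ has no atoms on $C_l$. We may therefore choose the $y_k$ so that also $v_j^T\xi_w(y_k)\ne v_j^T\xi_{w'}(y_{k'})$ for all $j$, all such $w,w'$, and all $k\ne k'$.

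Choose $x_0$ whose inner product separates the distinct vectors among these $\xi_w(y_k)$. For each $k$, let $\zeta_k$ be the one that maximizes $x_0^T\xi_w(y_k)$. Set $x=Rx_0$, divide column $k$ by $\exp(Rx_0^T\zeta_k)$, and let $R\to\infty$. Up to positive column factors, we obtain

$$\det\Big(\exp\Big\{\sum_j\tau_{j,i_j}v_j^T\zeta_k\Big\}\Big)_{\mathbf i,k}=0\qquad\text{for all real }\tau_{j,i}.$$

This contradicts Lemma E.4. ∎

### D.3. Proof of Theorem 5.2

Since $\Omega$ is convex, $r_w$ is a function of $P_{\mathcal S_w}x$. Hence $\bigcup_w\mathcal S_w$ is exact.

Let $\mathcal A$ be exact, and suppose that $\mathcal S$ is maximal among the $\mathcal S_w$ not contained in it. Write $\rho_w$ for the error laws and $\delta_a$ for a point mass, and put

$$\Psi(x)=\sum_{w:\,\mathcal S_w=\mathcal S}\pi_w(x)\,\delta_{r_w(x)}*\rho_w.$$

Equate the two mixture expressions for the law of $Y\mid X=x$. This writes $\Psi(x)$, almost everywhere, as $\sum_ja_j(x)H_j(P_{T_j}x)$, where the $H_j$ are measures and no $T_j$ contains $\mathcal S$. Choose the $v_j$ as in Section D.2. By Lemma E.2, the $\Psi(x_{\mathbf i})$ are nonzero and linearly dependent for a set of local grids of positive measure.

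The same conclusion holds if $\mathcal A$ is only sufficient and the error densities are analytic. Take $\epsilon<\Pr\{\Psi(X)\ne0\}$. The argument gives dependence on a set $C$ of positive Lebesgue measure, and analyticity in $y$ extends it to $\mathbb R$.

We show that this conclusion is impossible. Let $\Lambda$ be the convolution ring of finitely supported signed measures on $\mathbb R$. The Fourier transform of a nonzero element of $\Lambda$ has isolated zeros. Hence $\Lambda$ is a domain, and the $\Lambda$-module generated by the $\rho_w$ is torsion-free. Being finitely generated, this module admits a $\Lambda$-linear injection $\iota$ into some $\Lambda^k$.

Let $D$ be the finite union of the supports of the $\iota(\rho_w)$. Then $\iota\Psi(x)$ is supported in the union of the sets $r_w(x)+D$ with $\mathcal S_w=\mathcal S$.

If $i_j\ne i'_j$, the analytic function $r_w(x_{\mathbf i})-r_{w'}(x_{\mathbf i'})$ of the grid is nonconstant. Indeed, its derivative when $t_{j,i_j}$ moves along $v_j$ is $\partial_{v_j}r_w(x_{\mathbf i})$, which is not identically zero. So for almost every local grid, the $\iota\Psi(x_{\mathbf i})$ have disjoint supports. If they are all nonzero, they are linearly independent, a contradiction. ∎

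## E. Ancillary Lemmas

**Lemma E.1.** *Suppose that $g$ exists and $\Pr(X\in A,Y\in C)>0$. An arrangement $\mathcal A$ is exact given this event if and only if*

$$g(x,y)=\sum_{j=1}^Ja_j(x)\,h_j(P_{T_j}x,y)\tag{6}$$

*almost everywhere on $A\times C$, for subspaces $T_j\subseteq\mathcal A$ and nonnegative measurable functions $a_j,h_j$.*

*Proof.* Given (6), define $\Pr(W=j\mid X,Y)=a_jh_j/g$. The law of $Y$ given $X=x$ and $W=j$ then has density proportional to $h_j(P_{T_j}x,\cdot)$ on $C$, which is (1).

Conversely, (1) gives, for almost every $x\in A$,

$$g(x,y)1_C(y)\,\nu(dy)=\Pr(Y\in C\mid X=x)\sum_j\pi_j(x)\,G_j(P_{T_j}x,dy),$$

where the $G_j$ are probability kernels. Let $h_j$ be a jointly measurable density of the part of $G_j$ that is absolutely continuous with respect to $\nu$. ∎

**Lemma E.2.** *Let $A\subseteq\Omega$ have positive measure. Suppose that $F(x)=\sum_{j=1}^Ja_j(x)H_j(P_{T_j}x)$ on $A$, with values in any real vector space, and that every $T_j\subseteq\bigcup_{w\le K}\mathcal S_w$. If $m>J$, there is a set of local $m$-grids of positive measure for which all points lie in $A$ and the $F(x_{\mathbf i})$ are linearly dependent.*

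*Proof.* We may assume that $A$ lies in a ball in $\Omega$. Translation is continuous in $L^1$, so for all small $(t_{w,i})$, a set of $x$ of positive measure puts every grid point in $A$. On such a grid, each $H_j(P_{T_j}x_{\mathbf i})$ takes at most $m^{K-1}$ values. The rank is thus at most $Jm^{K-1}<m^K$. ∎

**Lemma E.3.** *Let $\psi(x,y)$ be jointly measurable and analytic in $x\in\Omega$. Suppose that the $M=m^K$ functions $\psi(x_{\mathbf i},\cdot)$ are dependent on $C$ for a set of local grids of positive measure. Then, for almost every $(y_k)\in C^M$, the determinant $\det(\psi(x_{\mathbf i},y_k))$ vanishes on all local grids. Consequently, the functions are dependent on $C$ for every local grid.*

*Proof.* A family of $M$ functions is dependent on $C$ if and only if its determinant vanishes almost everywhere on $C^M$. To see the nontrivial direction, note that the vector of values of an independent family avoids any given hyperplane with positive probability. So $M$ independent draws span $\mathbb R^M$ with positive probability.

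By Fubini's theorem, for almost every $(y_k)$ the determinant vanishes on a set of local grids of positive measure. It is analytic on the connected open set of local grids, and therefore vanishes identically. ∎

**Lemma E.4.** *Let $M=m^J$, and suppose that $\theta_{j1},\dots,\theta_{jM}$ are distinct real numbers for each $j\in[J]$. Then $\det(\exp\{\sum_j\tau_{j,i_j}\theta_{jk}\})_{\mathbf i\in[m]^J,\,k\in[M]}$ is not identically zero in $\tau$.*

*Proof.* We use induction on $J$, the case $J=0$ being trivial. Take the Laplace expansion along the $m$ blocks of rows determined by $i_1$. Its terms are indexed by the ordered partitions $(I_1,\dots,I_m)$ of $[M]$ into equal parts, and have the form

$$\pm\prod_{i=1}^m\exp\Big\{\tau_{1,i}\sum_{k\in I_i}\theta_{1k}\Big\}D_{I_i}.$$

Here $D_I$ is the corresponding determinant for the columns $I$ and the indices $j\ge2$. By induction and analyticity, we can fix the $\tau_{j,i}$ with $j\ge2$ so that every $D_I$ is nonzero.

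Put $\tau_{1,i}=iR$ and let $R\to\infty$. The partition that sorts the $\theta_{1k}$ in increasing order has a strictly larger exponent than every other partition. The determinant is therefore nonzero for large $R$. ∎
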